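\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{One-Sided Spatial Coupling Is Necessary for Universal Belief Propagation Decoding of Unpunctured Binary LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unpunctured binary codes of length $n$ whose parity-check matrices have $O(n)$ rows. Suppose that a sequence of such codes achieves capacity on the erasure channel under belief propagation, and on one non-erasure Binary Memoryless Symmetric channel of the same capacity under optimal decoding. We prove that the matrices can then be permuted into block-triangular form, with any fixed number of equal blocks, each having asymptotically the rate of the code. No assumption is made on degrees, girth or randomness. The coupling is one-sided: we do not bound how far back a check reaches. We also give a quantitative version when the girth exceeds eight times the number of iterations, and the design gap and residual errors are at most $\delta$. Apart from any fixed small fraction of the bits, erasure decoding then takes place in a moving window of $O(\delta n)$ positions that does not depend on the noise.
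\end{abstract}

\section{Introduction}

Spatially coupled Low-Density Parity-Check (LDPC) codes are \emph{universal}: under Belief Propagation (BP), one code approaches capacity on all Binary Memoryless Symmetric (BMS) channels of a given capacity \cite{KRU}, \cite{Kumar}. Such a code is a chain. The checks at each position involve only bits at that position and earlier ones, and each position has its proportional share of the checks.

The chain is decoded by a \emph{wave} that starts at its boundary. Waves are constructed for scalar systems in \cite{KRUwave}, and their speed on the Binary Erasure Channel (BEC) is bounded in \cite{Aref}. Assuming a solitonic profile, El-Khatib and Macris \cite{EM} obtain a formula for general BMS channels, in which the velocity is proportional to an energy gap.

These works take the chain as given. It is natural to ask whether the chain and its wave belong to one construction, or are forced by universality. Recent results seem to support the first answer. The classical capacity-achieving sequences for the BEC are not universal \cite{LU}, but Mergen has found \emph{uncoupled} irregular ensembles that are (see the account in \cite{KU}).

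In this work we show that the chain is nevertheless forced. Take any sequence of unpunctured binary parity-check matrices with $O(n)$ rows. Assume that it achieves capacity on the BEC under BP, and on a single non-erasure BMS channel of equal capacity under maximum a-posteriori (MAP) decoding. Then the matrices are block-triangular up to permutation, with balanced blocks (Theorem~\ref{thm:main}). We call this \emph{one-sided spatial coupling}, since the memory of the chain may be unbounded. In particular, universal uncoupled ensembles contain a hidden chain.

For graphs of large girth, with gap and residual errors at most $\delta$, we also locate the wave on the BEC. It has width $O(\delta n)$, up to any fixed small fraction of exceptional bits (Theorem~\ref{thm:wave}). We do not claim that it has a fixed shape or a constant velocity.

The closest earlier result is due to Kudekar and Urbanke \cite{KU}. They consider single-edge-type ensembles that succeed \emph{under BP} on the BEC and on a second channel of equal capacity, at gap $\delta$. By comparing the potentials of the two channels, they show that the inverse check curve must spread over order $1/\delta$ dyadic scales, so that the mean degree is exponential in $1/\delta$. We also compare two channels of equal capacity. Our statements concern individual matrices, ask only for MAP decoding on the second channel, and describe where the entries of the matrix lie.

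The proof of Theorem~\ref{thm:main} does not use density evolution. It combines an interpolation between the two channels with a fingerprint argument in the style of Kleitman and Winston \cite{KW}. The proof of Theorem~\ref{thm:wave} uses the potential of \cite{Kumar}, \cite{EM}, written edge by edge on a fixed graph.

Section~\ref{sec:setup} fixes the setting and section~\ref{sec:main} states the results. Sections~\ref{sec:tri} and~\ref{sec:wave} contain the two derivations, which are independent of each other. Section~\ref{sec:app} gives applications.

\section{Setting and potential formulation}\label{sec:setup}

\subsection{Preliminaries}

A BMS channel $\ch$ is a mixture of binary symmetric channels with crossover probability $(1-\xi)/2$, where the reliability $\xi\in[0,1]$ is known to the receiver. It is \emph{non-erasure} if $\Pr(0<\xi<1)>0$. Put $M_k=\E\xi^{2k}$ and $\gamma_k=1/(2k(2k-1)\ln2)$, so that $\sum_{k\ge1}\gamma_k=1$. The entropy of $\ch$ is $h=1-\sum_k\gamma_kM_k$, and its capacity is $1-h$.

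A bit with prior bias $x\in[0,1]$ has entropy $e(x)=1-\sum_k\gamma_kx^{2k}$. By the duality rule for entropy \cite[Props.~4, 6, 7]{Kumar}, its mean entropy after an observation through $\ch$ is
\begin{equation}\label{eq:g}
h\,e(x)+g_\ch(x),\qquad g_\ch(x)=\sum_k\gamma_k(M_k-1+h)\,x^{2k}.
\end{equation}
On the BEC we have $g_\ch=0$. The next lemma is a quantitative form of the extremality of the BEC in information combining \cite{RU}.

\begin{lemma}\label{lem:g}
Let $g_0(x)=\sum_k\gamma_k(x^2-x^{2k})$. Every BMS channel satisfies $0\le g_\ch\le g_0$. If $\ch$ is non-erasure, then $g_\ch\ge\mu g_0$ for some $\mu=\mu(\ch)\in(0,1]$. In particular $g_\ch>0$ on $(0,1)$.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma_k=\sum_{j>k}\gamma_j$ and $\mu_k=\Gamma_k^{-1}\sum_{j>k}\gamma_j(1-h-M_j)$. Then $\mu_0=0$, and summation by parts gives
\[
g_0=\sum_{k\ge1}\Gamma_k(x^{2k}-x^{2k+2}),\qquad g_\ch=\sum_{k\ge1}\mu_k\Gamma_k(x^{2k}-x^{2k+2}).
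\]
Since $M_j$ is nonincreasing, $0\le\mu_1\le\mu_k\le1$. For a non-erasure channel $M_j$ decreases strictly, and we take $\mu=\mu_1>0$.
\end{IEEEproof}

Let the bits of a random vector $X$ be observed through independent channels, and write $Y_{-v}$ for all outputs but the $v$-th. In $H(X|Y)=H(X|X_v,Y_{-v})+H(X_v|Y)$, only the last term depends on the $v$-th channel. Thus \emph{replacing a channel by one with the same entropy and a smaller function $g$ cannot increase $H(X|Y)$}.

\subsection{Codes and peeling}

Let $\HH$ be a binary $m\times n$ matrix. We identify its rows, or checks, with their supports in $[n]$. A uniform word $X\in\ker\HH$ is transmitted, with no punctured bits.

On the BEC, BP amounts to \emph{peeling}: a row with exactly one unknown bit recovers that bit. For an erasure pattern $\omega$, let $G(\omega)$ be a smallest set of erased bits which, once revealed, allows peeling to finish. We consider sequences of matrices, with $n\to\infty$, that satisfy:
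\begin{itemize}
\item[(C1)] $m\le Mn$ for a constant $M\ge1$, and $\rk\HH\le hn+o(n)$;
\item[(C2)] $\E|G(\omega)|=o(n)$ on the BEC($h$);
\item[(C3)] $H(X|Y)=o(n)$ on a fixed non-erasure BMS channel $\ch$ of entropy $h$.
\end{itemize}
Condition (C2) holds if the bit erasure rate of BP vanishes, and (C3) holds if the bit error rate of some decoder vanishes. Both are unaffected by revealing $o(n)$ random bits. They therefore hold for every sequence of rate tending to $1-h$ that is universal under BP.

\subsection{Density evolution on a fixed graph}\label{ssec:DE}

This subsection is needed only for Theorem~\ref{thm:wave}. For an edge $e=(v,a)$ of the Tanner graph, put $q_e^0=0$ and
\[
p_e^t=h\prod_{f\in\partial v\setminus e}(1-q_f^t),\qquad q_e^{t+1}=\prod_{f\in\partial a\setminus e}(1-p_f^t).
\]
Also put $P_v=h\prod_{f\in\partial v}(1-q_f)$ and $\Pi_a=\prod_{f\in\partial a}(1-p_f)$. Suppose the girth exceeds $8T$ and $t\le T$. Then, at iteration $t$, the message $v\to a$ is erased with probability $p_e^t$, the message $a\to v$ is known with probability $q_e^t$, and the bit $v$ is still erased with probability $P_v^t$. The potential is
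\[
W(p,q)=\sum_a(1-\Pi_a)-\sum_ep_eq_e-\sum_vP_v .
\]

Denote the increments by $r_e^t=q_e^{t+1}-q_e^t$, $\sigma_e^t=p_e^t-p_e^{t+1}$ and $d_v^t=P_v^t-P_v^{t+1}$. Let $N_v$ be a sum of independent Bernoulli variables with means $r_e^t/(1-q_e^t)$, $e\in\partial v$. Define $N_a$ in the same way from the means $\sigma_e^t/(1-p_e^{t+1})$, $e\in\partial a$. Updating $q$ and then $p$ lowers $W$ by $\sum_vV_v^t+\sum_aV_a^t$, where
\begin{equation}\label{eq:V}
V_v^t=\sum_{e\in\partial v}p_e^tr_e^t-d_v^t=P_v^t\,\E(N_v-1)^+,\qquad
V_a^t=\Pi_a^{t+1}-\Pi_a^t-\sum_{e\in\partial a}\sigma_e^tq_e^{t+1}=\Pi_a^{t+1}\Pr(N_a\ge2).
\end{equation}
If $q_e^t=1$ on an edge at $v$, then $P_v^t=0$, $r_e^t=0$, and $p_f^t=0$ on the other edges at $v$. All the local inequalities below are trivial at such a node, and we leave this case aside.

\begin{lemma}\label{lem:W}
Suppose $m\le(h+\delta)n$ and $\sum_vP_v^T\le\delta n$. Then $W(p^t,q^t)\le\delta n$ for all $t$, and
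\begin{equation}\label{eq:budget}
\sum_a\Pi_a^0+\sum_t\Big(\sum_vV_v^t+\sum_aV_a^t\Big)\le2\delta n .
\end{equation}
Moreover, replace $h$ by any values $h_v\le h$. If $p$ is the variable update of $q$, and $q\ge0$ is at most the check update of $p$, then $W(p,q)\ge-\delta n$.
\end{lemma}
\begin{IEEEproof}
Started from such a pair, the recursion is monotone and lowers $W$ as in \eqref{eq:V}. Its limit is a fixed point, so its check messages dominate $q^T$ and it has $\sum_vP_v\le\delta n$. At a fixed point, $\Pi_a+\sum_{e\in\partial a}p_eq_e$ is the probability of at most one erased input, and is at most $1$. Hence $W\ge-\delta n$. The other claims follow from $W(p^0,q^0)=m-hn-\sum_a\Pi_a^0$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{Triangular Form}

Given an ordering of the columns, let $\rho(k)$ be the rank of the set of rows of $\HH$ that are contained in the first $k$ columns.

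\begin{theorem}\label{thm:main}
For every sequence of matrices satisfying (C1)--(C3), the columns can be ordered so that
\[
\max_{0\le k\le n}|\rho(k)-hk|=o(n).
\]
\end{theorem}

Cut the ordered columns into a fixed number $L$ of equal blocks, and sort the rows by their last entry. The matrix becomes
\[
\begin{pmatrix}\HH_1&&&\\ *&\HH_2&&\\ \vdots&&\ddots&\\ *&*&\cdots&\HH_L\end{pmatrix},
\]
and, as we verify at the end of section~\ref{sec:tri}, each $\HH_j$ defines a code of rate $1-h+o(1)$. Only permutations are used. The proof gives no explicit rate for the $o(n)$ term.

\subsection{Width and Velocity of the Wave}

\begin{theorem}\label{thm:wave}
For every non-erasure BMS channel $\ch$, of entropy $h$, and every $\varepsilon>0$, there is a constant $C$ with the following property. Suppose that, for some $\delta>0$ and $T\ge1$, the Tanner graph of $\HH$ has girth greater than $8T$ and
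\[
m\le(h+\delta)n,\qquad \sum_vP_v^T\le\delta n,\qquad H(X|Y)\le\delta n\ \text{ on }\ch .
\]
Then there are an ordering of the columns and integers $k_0\le\dots\le k_{T-1}$, independent of the noise, such that the first $T$ iterations of BP on the BEC($h$) behave as follows.
\begin{enumerate}
\item With at most $\varepsilon n$ exceptions in total on average, a bit recovered in iteration $t+1$ lies in the window $(k_t-C\delta n,\,k_t]$ and is recovered by a row contained in $[1,k_t]$.
\item Any $I$ of these iterations recover at most $\varepsilon n+C\delta n\sqrt I$ bits on average.
\end{enumerate}
\end{theorem}

The constant does not depend on the degrees. For small $\delta$, part 2 with $\varepsilon=h/2$ gives $n/T=O(\delta^2n)$. On average the wave thus advances by $O(\delta)$ window widths per iteration. This is an upper bound of the same form as the formula of \cite{EM}, with $\delta$ in the role of the energy gap.

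\section{Derivation of the Triangular Form}\label{sec:tri}

We first extract one block.

\begin{proposition}\label{prop:step}
Assume (C1)--(C3). Let $0<\varepsilon<h$ and $\varepsilon'=9\varepsilon\ln(eM/\varepsilon)/h$. Along a subsequence there are sets $B\subseteq[n]$ with
\[
\varepsilon n-o(n)\le|B|\le\frac{5\varepsilon'}{1-h}\,n+o(n),
\]
such that the rows contained in $B$ have rank at least $h|B|-o(n)$.
\end{proposition}

The idea is to stop peeling early. After conditioning on $o(n)$ bits of information, most rows that may have been used consist of a part that is almost surely known and a bounded number of other bits. On the channel $\ch$, such rows would give these other bits partial information. At capacity, however, extrinsic information is all or nothing. So these bits are known too, and the rows form a closed subsystem.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:container}
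Let $m\le Mn$, and for each $n$ let $U\subseteq[n]$ be a random set. Along a subsequence there is a set $Z\subseteq[n]\setminus U$, determined by $U$, with $H(Z)=o(n)$ and the following property. Let $\cF$ be the set of rows disjoint from $Z$, and
\[
\Delta(\kappa)=\limsup_n\frac1n\,\E\max_{Z'\cap U=\emptyset,\ |Z'|\le\kappa n}\#\{a\in\cF:\ a\cap Z'\ne\emptyset\}.
\]
Then $\Delta(\kappa)\to0$ as $\kappa\to0$.
\end{lemma}
\begin{IEEEproof}
Let $nf_n(\kappa)$ be the expected maximum number of rows of $\HH$ met by at most $\kappa n$ columns outside $U$. The function $f_n$ is nondecreasing and bounded by $M$. Pass to a subsequence along which $f_n(1/j)\to f(1/j)$ for all integers $j$, and let $f_0=\lim_jf(1/j)$. Choose $\kappa_n\to0$ so slowly that $f_n(\kappa_n)\to f_0$, and let $Z$ be a maximizer for $\kappa_n$. Then $H(Z)=o(n)$, because $|Z|\le\kappa_nn$. Considering $Z\cup Z'$ gives $\Delta(1/(2j))\le f(1/j)-f_0$.
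\end{IEEEproof}

\begin{lemma}\label{lem:local}
Fix a non-erasure channel $\ch$, an integer $D$ and $\tau>0$. There is a constant $A_0$ such that any bits $X_v,(X_u)_{u\in J}$ with $|J|\le D$, of any joint law, satisfy
\[
I(X_v;X_J)\le\tau+A_0\big(g_\ch(x)+\E g_\ch(x')\big).
\]
Here $x$ is the bias of $X_v$, and $x'$ is its bias after $X_J$ is observed through $\ch$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:g}, the bracket is a linear combination of conditional entropies. It is therefore continuous in the joint law, as is the left side. By compactness, it suffices to show that $I(X_v;X_J)=0$ when the bracket vanishes.

This is clear if $X_v$ is deterministic. Otherwise, note that with positive probability all reliabilities $\xi_u$ lie in $(0,1)$. Every vector of output signs $y$ is then possible and gives $x'<1$. Hence $x'=0$ by Lemma~\ref{lem:g}. In $\pm1$ notation, there are thus $\xi_u>0$ such that $\E[X_v\prod_{u\in J}(1+\xi_uy_uX_u)]=0$ for all $y$. Expanding in $y$ gives $\E[X_v\prod_{u\in J'}X_u]=0$ for all $J'\subseteq J$. So $X_v$ is independent of $X_J$.
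\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:step}}

Here $C$ denotes constants that depend only on $h$, $M$ and $\varepsilon$.

\emph{Step 1: stopping the decoder.} Reveal $G(\omega)$, and peel one row at a time by a fixed rule. Stop after $k=\lfloor\varepsilon n\rfloor$ steps, or earlier if no erasure remains. With probability $1-o(1)$, the decoder makes $k$ steps and $|G|\le\varepsilon n$. The rows used are linearly independent. Let $U$ be their union. Every erased bit of $U$ has been revealed or recovered.

There are at most $\exp(\varepsilon n\ln(eM/\varepsilon))$ sets of at most $k$ rows. A fixed set of at least $\varepsilon'n$ columns contains at most $2\varepsilon n$ erasures with probability at most $e^{-h\varepsilon'n/8}$. A union bound gives $\E|U|\le\varepsilon'n+o(n)$.

Take $Z$ and $\cF$ from Lemma~\ref{lem:container}. All rows used belong to $\cF$. From now on we fix $\tau\in(0,1)$ and take $n$ large in the subsequence.

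\emph{Step 2: settled columns and short rows.} Choose $\kappa\in(0,1)$ with $\Delta(\kappa)<\tau$, and define the set of \emph{settled} columns
\[
K=\{v:\ \Pr(v\notin U\mid Z)\le\kappa\tau\}.
\]
Then $\E|K\setminus U|\le\kappa\tau n$, so $|K\setminus U|\le\kappa n$ with probability at least $1-\tau$. Hence on average at most $(M+1)\tau n$ rows of $\cF$ meet $K\setminus U$. Let $\cL$ be the list of linear forms
\[
X_v\quad(v\in K),\qquad\qquad S_a=\sum_{v\in a\cap K}X_v\quad(a\in\cF).
\]
It is determined by $Z$, and $|\cL|\le(M+1)n$. The number $b(\omega)$ of forms in $\cL$ that are not supported in $U$ satisfies $\E b\le C\tau n$.

Next choose $D$ with $\Delta(2/D)<\kappa\tau^2$. Call $a\in\cF$ \emph{long} if $|a\setminus K|>D$, and \emph{short} otherwise. Let $Z_1$ contain each column independently with probability $1/D$. Given $Z$, it contains an unsettled column of a given long row with probability at least $1/2$. That column is outside $U$ with probability at least $\kappa\tau$. On the other hand, $|Z_1|\le2n/D$ with probability $1-o(1)$, so $Z_1\setminus U$ meets at most $\kappa\tau^2n$ rows of $\cF$ on average. The mean number of long rows is therefore at most $2\tau n$.

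By Markov's inequality, applied three times with a factor $4$, we can fix a value of $Z$ whose event $\Omega$ satisfies
\begin{equation}\label{eq:Omega}
\ln\frac1{\Pr(\Omega)}=o(n),\qquad \E[b\mid\Omega]+\#\{\text{long rows}\}\le C\tau n,\qquad \E\big[|U|\,\big|\,\Omega\big]\le5\varepsilon'n .
\end{equation}
We can also require that the decoder makes $k$ steps for some $\omega\in\Omega$, so that $\rk\cF\ge k$. The objects $\cF$, $K$ and $\cL$ are now deterministic.

\emph{Step 3: an interpolation.} Let $X$ now be uniform on the larger code defined by the rows of $\cF$ only. Put $\beta=\sqrt\tau$. For parameters $s,\lambda\in[0,1]$, the observation $Y$ is formed by independent channels as follows.
\begin{itemize}
\item Each bit is erased with probability $\beta s$. Otherwise it is sent through $\ch$ with probability $\lambda$, and through the BEC($h$) with probability $1-\lambda$.
\item Each form of $\cL$ is revealed with probability $s$.
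\end{itemize}
The receiver knows which cases occur. Consider the unused capacity
\[
\Phi(s,\lambda)=(1-\beta s)(1-h)n+s|\cL|-I(X;Y)\ \ge0 .
\]
Let $e_v=H(X_v|Y_{-v})$, and let $g_v$ be the mean of $g_\ch$ at the bias of $X_v$ given $Y_{-v}$. For $i\in\cL$, let $e_i$ be the entropy of the form $i$ given all observations but its own. The function $\Phi$ is affine in each single channel, so \eqref{eq:g} gives
\begin{equation}\label{eq:der}
\partial_\lambda\Phi=(1-\beta s)\sum_vg_v\ge0,\qquad
\partial_s\Phi=\sum_{i\in\cL}(1-e_i)-\beta\sum_v\big[(1-h)(1-e_v)+\lambda g_v\big].
\end{equation}
Conditioning on the coset of $\ker\HH$ that contains $X$ can only decrease $I(X;Y)$. By channel symmetry, (C1) and (C3) then imply $\Phi(0,1)=o(n)$. Hence
\begin{equation}\label{eq:up}
\Phi(s,\lambda)\le s|\cL|+o(n).
\end{equation}

At $\lambda=0$ there are only erasures, and $\Phi(s,0)$ is the mean number of observed forms minus their mean rank on the code. Write it as $\E f(\omega)$, where $\omega$ is the BEC($h$) pattern and the remaining randomness is averaged out. Number minus rank can only decrease when forms are discarded, so keep only the observed forms supported in $U$. If $U$ has $n_U$ bits not erased by $\omega$, the mean number of these forms is $(1-\beta s)n_U+s(|\cL|-b)$. Since the rows used by the decoder are in $\cF$, their rank is at most $n_U+|G|$. Thus
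\[
f(\omega)\ge s\big(|\cL|-b(\omega)-\beta|U|\big)-|G(\omega)| .
\]
Changing one coordinate of $\omega$ changes each of $f$ and $|G|$ by at most $1$. For any function $\phi$ with this property, the bounded-differences estimate $\E e^{\theta(\phi-\E\phi)}\le e^{\theta^2n/8}$ \cite{McD} and Jensen's inequality give
\[
\E[\phi\mid\Omega]\le\E\phi+\sqrt{\tfrac n2\ln(1/\Pr(\Omega))}=\E\phi+o(n).
\]
We apply this to both functions. With (C2) and \eqref{eq:Omega} we get
\begin{equation}\label{eq:low}
\Phi(s,\lambda)\ge\Phi(s,0)\ge s\big(|\cL|-C\tau n-5\beta\varepsilon'n\big)-o(n).
\end{equation}

Let $\eta\in(0,1/2]$ be a constant, to be chosen in Step 4. A bar denotes the average over $(s,\lambda)\in[0,\eta]\times[1/4,1/2]$. We integrate the two identities \eqref{eq:der} over this rectangle. Using $\Phi\ge0$, \eqref{eq:up} and \eqref{eq:low}, we find
\[
\sum_v\bar g_v\le C\eta n,\qquad \sum_{i\in\cL}\bar e_i+\beta(1-h)\sum_v(1-\bar e_v)\le(C\tau+5\beta\varepsilon')n .
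\]
In particular,
\begin{equation}\label{eq:avg}
\sum_{i\in\cL}\bar e_i\le C\sqrt\tau\,n,\qquad \sum_v(1-\bar e_v)\le\frac{5\varepsilon'}{1-h}\,n+C\sqrt\tau\,n .
\end{equation}

\emph{Step 4: a known settled part makes the whole row known.} In our rectangle, each bit is erased with probability at least $h/2$ and is sent through $\ch$ with probability at least $1/8$. So $H(\,\cdot\,|Y_{-v})\le\frac2hH(\,\cdot\,|Y)$ for every function of $X$. If $v\in K$ and $i$ is the form $X_v$, this gives
\begin{equation}\label{eq:settled}
e_v\le\tfrac2h\,e_i .
\end{equation}

Now let $a$ be a short row and $v\in a\setminus K$. Let $J$ be the set of the other unsettled columns of $a$, so that $X_v=S_a+\sum_{u\in J}X_u$. Let $Y'$ be $Y$ without the outputs of the bits in $J\cup\{v\}$. Apply Lemma~\ref{lem:local} to the posterior law given $Y'$. The bits of $J$ are all erased with probability at least $(h/2)^D$, and are all sent through $\ch$ with probability at least $8^{-D}$. Hence $I(X_v;X_J|Y')\le\tau+Ag_v$ for a constant $A=A(\ch,D,\tau)\ge1$. Moreover,
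\[
H(X_v|Y',X_J)=H(S_a|Y',X_J)\le H(S_a|Y_{-v})\le\tfrac2h\,e_{S_a}.
\]
Since $e_v\le H(X_v|Y')$, we conclude that
\begin{equation}\label{eq:short}
e_v\le\tfrac2h\,e_{S_a}+\tau+Ag_v .
\end{equation}
The coefficient of $e_{S_a}$ does not depend on $D$, and $A$ does not depend on $\eta$. We choose $\eta=\tau/(2A)$.

\emph{Step 5: the block.} Let $\cG$ be the set of short rows with $\bar e_{S_a}\le\tau^{1/4}$, and let $B$ be their union. By \eqref{eq:Omega} and \eqref{eq:avg}, $|\cF\setminus\cG|\le C\tau^{1/4}n$. For each $v\in B$ we use either \eqref{eq:settled}, or \eqref{eq:short} with one row of $\cG$ that contains $v$. This gives
\[
\sum_{v\in B}\bar e_v\le C\tau^{1/4}n .
\]
Together with \eqref{eq:avg} and $|B|\ge\rk\cG$, we obtain
\[
\varepsilon n-C\tau^{1/4}n\le|B|\le\frac{5\varepsilon'}{1-h}\,n+C\tau^{1/4}n .
\]

Finally, let $\tilde X$ be uniform on $\mathbb F_2^n$ and observed through the same channels. Given the outputs of its $n$ bits, $\tilde X_B$ has entropy at least $h|B|$. Conditioning further on the syndrome of $\cF$ and on the revealed forms removes at most $\rk\cF+s|\cL|$ bits. By symmetry, what remains equals $H(X_B|Y)$, which is at most $\sum_{v\in B}e_v$. Averaging over $(s,\lambda)$ gives
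\[
\rk\cG\ge\rk\cF-C\tau^{1/4}n\ge h|B|-C\tau^{1/4}n .
\]
For every $\tau$, these bounds hold for all large $n$ in the subsequence. Letting $\tau\to0$ slowly with $n$ proves the proposition. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\HH_{B}$ for the restriction of $\HH$ to the columns in $B$. The erased columns outside $G(\omega)$ are linearly independent. So by (C2), $\rk\HH_{B^c}\ge h|B^c|-o(n)$, uniformly in $B$. It follows that
\begin{equation}\label{eq:dual}
\dim\{\text{words of the row space supported in }B\}=\rk\HH-\rk\HH_{B^c}\le h|B|+o(n).
\end{equation}
Thus $\rho(k)\le hk+o(n)$ for every ordering.

Suppose the matching lower bound fails. Then for some $\varepsilon_0\in(0,1)$, along a subsequence, no ordering has $\rho(k)\ge hk-\varepsilon_0n$ for all $k$. Choose $\varepsilon$ so that $5\varepsilon'/(1-h)\le\varepsilon_0/2$, where $\varepsilon'$ is computed with $2M/\varepsilon_0$ in place of $M$.

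Take $B_1$ from Proposition~\ref{prop:step} and delete these columns. The rank drops by at least $h|B_1|-o(n)$. Deleting columns amounts to revealing their bits, which can only help both decoders. So the new matrix satisfies (C1)--(C3) with the constant $2M/\varepsilon_0$, provided that it has at least $\varepsilon_0n/2$ columns. We repeat, passing to subsequences, until fewer columns remain. Each step removes at least $\varepsilon\varepsilon_0n/3$ columns, so the number of steps is bounded.

Order the columns as $B_1,B_2,\dots$, with the remaining ones last. The independent rows found at step $j$ are contained in $B_1\cup\dots\cup B_j$, and their restrictions to $B_j$ are independent. Their ranks therefore add, and $\rho(k)\ge hk-o(n)$ at the end of each $B_j$. Every $k$ is at most $\varepsilon_0n/2+o(n)$ beyond $0$ or such an end. This is a contradiction. \hfill$\blacksquare$

For the block form, let the $j$-th block be $(k',k]$. By \eqref{eq:dual}, $\rk\HH_j\ge\rho(k)-hk'-o(n)\ge h(k-k')-o(n)$. Since $\sum_j\rk\HH_j\le\rk\HH$, equality holds up to $o(n)$.

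\section{Derivation of the Width of the Wave}\label{sec:wave}

We assume the hypotheses of Theorem~\ref{thm:wave} throughout this section. We may take $\delta$ small, since otherwise the theorem holds with $k_t=n$ and a large $C$. Constants depend on $\ch$, and on a threshold $\tau$ where this is indicated. We write $w(x)=x(1-x)$.

\subsection{An Inequality at One Node}

\begin{lemma}\label{lem:node}
Let $h_0\in(0,1]$, $x_e\in[0,1)$ and $P=h_0\prod_e(1-x_e)$. Fix an index $*$ and put $y=P/(1-x_*)$. Suppose that $0\le D_e\le D\le ys+D_*$ for all $e$. Then, for $k=2,3$,
\[
\sum_e\Big(\frac{D_e}{1-x_e}\Big)^kw(x_e)^{k-1}+(1-h_0)^{k-1}D^k\le s^kw(y)^{k-1}+(k+1)\frac{D^{k-1}D_*}{P}.
\]
\end{lemma}
\begin{IEEEproof}
The term $e=*$ is at most $D^{k-1}D_*/P$. The rest of the left side is at most $D^k\Sigma$, where
\[
\Sigma=(1-h_0)^{k-1}+\sum_{e\ne*}\frac{x_e^{k-1}}{1-x_e}.
\]
For independent events of probabilities $x_e$, $e\ne*$, the chances that none and exactly one occur sum to at most $1$. So $y\sum_{e\ne*}x_e/(1-x_e)\le h_0-y$. Also $x_e\le1-y$ for $e\ne*$, and $1-h_0\le1-y$. Hence $y\Sigma\le(1-y)^{k-1}$. We conclude with $D^k\le(ys)^k+kD^{k-1}D_*$ and $y\ge P$.
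\end{IEEEproof}

The first consequence is that a typical bit is decoded gradually. For unstructured ensembles, squared increments are used in a similar way in \cite{SW}.

\begin{lemma}\label{lem:l2}
We have $\sum_{t,v}(d_v^t)^2\le C\delta n$. Also $E_t:=\sum_e(r_e^t)^2w(p_e^t)\le C\delta n$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Let $N$ be a sum of independent Bernoulli variables, the first of which has the largest mean, and let $N^*$ omit the first. Let $l_j$ be the probability that the last success is the $j$-th variable, and $\pi_j$ the probability of a success among the first $j$. For $j\ge2$ we have $\pi_j\le2\pi_{j-1}$. Therefore
\begin{equation}\label{eq:bern}
\Pr(N\ge1)\Pr(N^*\ge1)\le2\sum_{j\ge2}l_j\pi_j\le4\sum_{j\ge2}l_j\pi_{j-1}=4\Pr(N\ge2).
\end{equation}
At each node, let $*$ be the edge with the largest Bernoulli mean in \eqref{eq:V}. At a variable, use Lemma~\ref{lem:node} with $k=2$, $h_0=h$, $x=q^t$, $D=d_v^t$, $D_e=(1-q_e^t)\sigma_e^t$ and $s=r_*^t$. By \eqref{eq:bern},
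\[
\sum_{e\in\partial v}(\sigma_e^t)^2w(q_e^t)+(1-h)(d_v^t)^2\le(r_*^t)^2w(p_*^t)+12V_v^t .
\]
At a check, take $h_0=1$, $x=p^{t+1}$, $D=\Pi_a^{t+1}-\Pi_a^t$, $D_e=(1-p_e^{t+1})r_e^{t+1}$ and $s=\sigma_*^t$. This gives
\[
\sum_{e\in\partial a}(r_e^{t+1})^2w(p_e^{t+1})\le(\sigma_*^t)^2w(q_*^{t+2})+12V_a^t
\le(\sigma_*^t)^2w(q_*^t)+\sigma_*^t(r_*^t+r_*^{t+1})+12V_a^t .
\]
Here $\sigma_*^tr_*^{t+1}\le V_a^t$. Also $\sum_{e\in\partial v}\sigma_e^tr_e^t=P_v^t\,\E[N_v;N_v\ge2]\le2V_v^t$. Summing over all nodes,
\[
E_{t+1}+(1-h)\sum_v(d_v^t)^2\le E_t+14\sum_vV_v^t+13\sum_aV_a^t .
\]
A check of degree $j$ contributes $\Pi_a^0\,jh(1-h)^{j-1}\le\Pi_a^0$ to $E_0$. The lemma now follows from \eqref{eq:budget}.
\end{IEEEproof}

\subsection{Response to a Few Extra Bits}

Fix $1\le t<T$, and write $p,q,P,\Pi,r$ for the values at time $t$ and $q^+=q^{t+1}$. Declare each erased bit $v$ to be \emph{extra}, independently with probability $\lambda_v$. We define \emph{lit} messages in rounds.
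\begin{itemize}
\item In round $0$, a check message is lit if it is known at time $t$.
\item In every round, a variable message is lit if its bit is unerased or extra, or if another incoming message is lit.
\item In round $j\ge1$, a check message is lit if all other inputs were lit in round $j-1$, and at most one of them is unknown at time $t$.
\end{itemize}
For edges $e\ne f$ at a check $a$, put $J_{ef}=\prod_{g\in\partial a\setminus\{e,f\}}(1-p_g)$. By the girth assumption, up to round $t$ the probabilities follow the recursion
\[
p'_e=h(1-\lambda_v)\prod_{f\in\partial v\setminus e}(1-q'_f),\qquad q'_e=q_e^++\sum_{f\in\partial a\setminus e}J_{ef}(p_f-p'_f),
\]
started at $q'=q$. Here $q'_e$ is the probability of being lit, and $p'_e$ that of not being lit. The recursion is monotone, and from now on $(p',q')$ denotes its limit. Put $P'_v=h(1-\lambda_v)\prod_{f\in\partial v}(1-q'_f)$ and
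\[
\theta=p-p',\qquad \hat\kappa_e=\sum_fJ_{ef}\theta_f,\qquad \kappa=q'-q=r+\hat\kappa,\qquad D_v=P_v-P'_v .
\]

\begin{lemma}\label{lem:cubic}
We have $\sum_vD_v^3\le C\mathcal E$, where $\mathcal E=\delta n+\sum_v\lambda_vP_v$.
\end{lemma}
\begin{IEEEproof}
At a variable $v$, let a random set $\mathcal K$ contain each edge independently with probability $\alpha_e=\kappa_e/(1-q_e)$. Let $N=|\mathcal K|$, and let $B$ be an independent Bernoulli($\lambda_v$) variable. Then $D_v=P_v\Pr(N+B\ge1)$ and $\theta_e\kappa_e=P_v\Pr(e\in\mathcal K,\,N+B\ge2)$. At a check, put $\beta_e=\theta_e/(1-p_e)$. Define
\[
Y_v=P_v\,\E(N-2)^+,\qquad Y_a=\Pi_a\sum_{\{e,f,g\}\subseteq\partial a}\beta_e\beta_f\beta_g .
\]
These count nodes reached from three directions, like the trifurcations of percolation theory \cite{BK}.

\emph{Step 1: three directions.} Expanding the product gives $\Pi'_a-\Pi_a\ge\sum_{e\in\partial a}\theta_e(q_e^++\hat\kappa_e/2)+Y_a$. The last part of Lemma~\ref{lem:W} applies to $(p',q')$, so
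\[
2\delta n\ge W(p,q)-W(p',q')\ge\sum_v\Big[\sum_{e\in\partial v}\frac{p_e+p'_e}2\kappa_e-D_v\Big]+\frac12\sum_e\theta_er_e+\sum_aY_a .
\]
The bracket equals $P_v\,\E[\frac12N+\frac12\mathbf 1_{N=1,B=0}-\mathbf 1_{N+B\ge1}]$, which is at least $\frac12Y_v-\lambda_vP_v$. Hence
\begin{equation}\label{eq:three}
\sum_vY_v+\sum_aY_a+\sum_e\theta_er_e\le4\mathcal E .
\end{equation}

\emph{Step 2: two directions.} At a check, expand $\hat\kappa_e^2$ and use $J_{ef}\le1$ and $\kappa_e^2\le\hat\kappa_e^2+2r_e$. This gives
\[
\sum_{e\in\partial a}\theta_e\kappa_e^2\le\sum_{e\in\partial a}\big(\theta_e^2\kappa_e+2\theta_er_e\big)+6Y_a .
\]
At a variable, $\sum_e\theta_e^2\kappa_e=P_v\,\E[\sum_{e\in\mathcal K}\theta_e;\,N+B\ge2]$. The event that $B=1$ or $N\ge3$ contributes at most $3Y_v+2\lambda_vP_v$. When $\mathcal K=\{e,f\}$, we use $\theta_e\le h\kappa_f+\lambda_v+\sum_{g\ne e,f}\alpha_g$, together with $\alpha_g\Pr(\mathcal K=\{e,f\})\le\Pr(\mathcal K=\{e,f,g\})$. We obtain
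\[
\sum_{e\in\partial v}\theta_e^2\kappa_e\le h\sum_{e\in\partial v}\theta_e\kappa_e^2+9Y_v+4\lambda_vP_v .
\]
Since $h<1$, summing the two inequalities and using \eqref{eq:three} gives
\begin{equation}\label{eq:two}
\sum_e\big(\theta_e^2\kappa_e+\theta_e\kappa_e^2\big)\le C\mathcal E .
\end{equation}

\emph{Step 3: one direction.} We use Lemma~\ref{lem:node} with $k=3$. At a variable take $h_0=h$, $x=q$, $D=D_v$ and $D_e=(1-q_e)\theta_e$. We include $B$ as an additional index $0$, with $x_0=0$, $\alpha_0=\kappa_0=\lambda_v$ and $D_0=P_v\Pr(N\ge1)$. Let $*$ maximize $\alpha_e$, and take $s=\kappa_*$. Then $D\le2D_e$ for $e\ne*$, and $D_*/P_v\le\sum_{e\ne*}\alpha_e$. Hence $D^2D_*/P_v\le4\sum_{e\ne*}D_e^2\alpha_e$, and
\[
\sum_{e\in\partial v}\theta_e^3w(q_e)^2+(1-h)^2D_v^3\le\kappa_*^3w(p_*)^2+16\sum_{e\in\partial v}\theta_e^2\kappa_e+16\lambda_vP_v .
\]
If $*=0$, the first term on the right is to be replaced by $\lambda_vP_v$. Otherwise $\kappa_*p_*\le D_v$, so
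\[
(\kappa_*^3-\hat\kappa_*^3)w(p_*)^2\le3r_*\sqrt{w(p_*)}\,D_v^{3/2}\le\tfrac12(1-h)^2D_v^3+Cr_*^2w(p_*).
\]
At a check take $h_0=1$, $x=p$, $D=\Pi_a\sum_e\beta_e$ and $D_e=(1-p_e)\hat\kappa_e$. Let $*$ maximize $\beta_e$, and take $s=\theta_*$. The same argument gives
\[
\sum_{e\in\partial a}\hat\kappa_e^3w(p_e)^2\le\theta_*^3w(q_*)^2+\theta_*r_*+16\sum_{e\in\partial a}\theta_e\kappa_e^2 ,
\]
where we used $w(q^+)^2\le w(q)^2+r$. Now sum over all nodes. The terms $\theta^3w(q)^2$ and $\hat\kappa^3w(p)^2$ on the right are absorbed by those on the left. The remaining terms on the right are bounded by \eqref{eq:three}, \eqref{eq:two} and Lemma~\ref{lem:l2}.
\end{IEEEproof}

\subsection{The Front Is Thin}

Fix $\tau\in(0,1/e)$ and put $\Pi_a^{-1}=0$. A check is \emph{ready} at time $t$ if $\Pi_a^{t-1}\ge\tau$. The \emph{front} $Q_t$ is the set of bits with $P_v^t\ge\tau$ that are adjacent to a ready check.

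\begin{proposition}\label{prop:front}
For all $t<T$ we have $|Q_t|\le C\delta n$, where $C=C(\ch,\tau)$.
\end{proposition}
\begin{IEEEproof}
In this proof constants may depend on $\tau$. As $Q_0$ is empty, let $t\ge1$. A ready check has $\sum_{f\in\partial a}p_f\le\ln(1/\tau)$, so it has a bounded number of neighbors in $Q_t$. We can therefore select $N\ge|Q_t|/C$ disjoint edges $(v_i,a_i)$, with $v_i\in Q_t$ and $a_i$ ready. Let $R$ be the set of all neighbors of the $a_i$. Then $\sum_{u\in R}P_u\le CN$.

\emph{Step 1: a test channel.} Let $\zeta>0$ be small, and let $b$ be its binary entropy. Define $\lambda$ by $h\lambda(1-b)=(1-h)b$, so that $\lambda$ is of order $\zeta\ln(1/\zeta)$. Start from a reference BEC($h$) pattern. Declare each bit of $R$ \emph{noisy} with probability $\mu(\ch)$, and declare each erased noisy bit extra with probability $\lambda$. Thus $\lambda_v=\mu\lambda$ on $R$, and $\lambda_v=0$ elsewhere.

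In the test channel, the extra bits and the unerased noisy bits are received with crossover probability $\zeta$. The other bits follow the reference pattern. Every bit sees a channel of entropy $h$, whose function $g$ is at most $\mu g_0\le g_\ch$ by Lemma~\ref{lem:g}. So $H(X|Y)\le\delta n$ on the test channel.

Regard the channel as additive noise, uniform on the erased bits. Let $\omega$ record all the random choices above, but not the values of the noise. Then $H(X|Y)=hn-H(\text{syndrome}\mid\omega)$, so the syndrome has entropy at least $m-2\delta n$. For any set $S$ of rows determined by $\omega$, it follows that
\begin{equation}\label{eq:test}
\E|S|-H(\text{syndrome of }S\mid\omega)\le2\delta n .
\end{equation}

\emph{Step 2: the choice of $S$.} Run $t$ iterations on the reference pattern. For each recovered bit $v$, choose a row $a(v)$ that first recovers it. These rows are distinct. Let $U$ be the smallest set that contains the recovered extra bits and that contains, with each $v$, all reference-erased bits of $a(v)$. Put $S=\{a(v):v\in U\}$, so that $|S|=|U|$.

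Let $u$ be a reference-unerased bit of a row $a(u_1)\in S$. There is a chain $u_1,\dots,u_j$ in $U$, with $u_i\in a(u_{i+1})$ and $u_j$ extra. The recovery times increase along it, so $j\le t$. All inputs of $a(u_i)$, except possibly the one from $u_i$, are known at time $t$. Going back along the chain, we see that the message $a(u_1)\to u$ is lit in round $t$.

Let $\mathcal A$ be the set of noisy reference-unerased bits that receive a lit message in round $t$. Call a neighbor of $a_i$ \emph{private} if it is noisy and reference-unerased, and receives no lit message from its other checks in round $t$. Call $i$ \emph{good} if all inputs of $a_i$ are known at time $t$, and $v_i$ and at least one other neighbor are private. These two bits belong to $\mathcal A$ and to no row of $S$ other than $a_i$. Different good indices give disjoint pairs.

The syndrome of $S$ depends only on the noise in $U\cup\mathcal A$, and it depends on each such pair only through its sum. Replacing a pair of noise bits by their sum saves at least $2\zeta(1-\zeta)\ge\zeta$ bits of entropy. So \eqref{eq:test} yields
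\[
(1-b)\,\E\#\{\text{recovered extra bits}\}-b\,\E|\mathcal A|+\zeta\,\E\#\{\text{good }i\}\le2\delta n .
\]
The first expectation equals $\mu\lambda\sum_{u\in R}(h-P_u)$. The second is at most $\mu\frac{1-h}h\sum_{u\in R}(h-P'_u)$. By the choice of $\lambda$ the main terms cancel, and
\begin{equation}\label{eq:good}
\zeta\,\E\#\{\text{good }i\}\le2\delta n+\lambda\sum_{u\in R}D_u .
\end{equation}

\emph{Step 3: local estimates.} Let $e=(v,a)$ be a selected edge, and let $f$ range over the other edges of $a$. Since $P_v\ge\tau$ and $a$ is ready,
\[
\tau\theta_e\le D_v,\quad \tau\kappa_e\le D_v,\quad \tau\sum_f\theta_f\le\hat\kappa_e,\quad
\tau\sigma_e^{t-1}\le d_v^{t-1},\quad \tau\sum_f\sigma_f^{t-1}\le r_e .
\]
For any edge $g=(u,a)$ we have $D_u\le\theta_g+p_g\kappa_g$, and $\kappa_g$ is at most the sum of $\theta+\sigma^{t-1}$ over $\partial a$. Hence
\[
\sum_{u\in a}D_u\le C(D_v+d_v^{t-1}).
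\]
The neighborhood of $a$ of radius $4t+1$ is a tree, so its branches are independent. The index is therefore good with probability at least
\[
\mu(1-h)p'_e\cdot\tau\cdot\Big(1-\exp\Big(-\mu(1-h)\sum_fp'_f\Big)\Big).
\]
Here $p'_e\ge P'_v\ge\tau-D_v$. Also $\sum_fp_f\ge1-q_e^+\ge P'_v$, so $\sum_fp'_f\ge\tau-CD_v$. The probability is thus at least $c_1-CD_v$, for a constant $c_1>0$. None of these constants depends on $\zeta$.

\emph{Step 4: conclusion.} Suppose that $\delta n\le\zeta^2N$. For small $\zeta$ we have $\zeta^2\le\lambda$, and so $\mathcal E\le C\lambda N$. Lemmas~\ref{lem:l2} and~\ref{lem:cubic} and H\"older's inequality give $\sum_i(D_{v_i}+d_{v_i}^{t-1})\le C\lambda^{1/3}N$. Then \eqref{eq:good} implies
\[
c_1\zeta\le2\zeta^2+C(\zeta+\lambda)\lambda^{1/3}.
\]
This is false for a small enough $\zeta=\zeta(\ch,\tau)$. For that value we must have $N<\delta n/\zeta^2$.
\end{IEEEproof}

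\subsection{Proof of Theorem~\ref{thm:wave}}

Call a recovery of $v$ in iteration $t+1$ \emph{regular} if $P_v^t\ge\tau$ and it is made by a check that is ready at time $t$. In that case $v\in Q_t$. We bound the mean number of the other recoveries, with constants that do not depend on $\tau$.

Those with $P_v^t<\tau$ contribute at most $\tau n$. For a check $a$, let $t^*$ be the last time before $T$ at which it is not ready. The probability that it has at most one unknown input at time $t$ is
\[
\Pi_a^t\Big(1+\sum_{e\in\partial a}\frac{p_e^t}{1-p_e^t}\Big)\le\Pi_a^t\Big(1+\frac{\ln(1/\Pi_a^t)}{1-h}\Big)\le C\sqrt{\Pi_a^t}.
\]
With \eqref{eq:V}, this gives $\Pi_a^{t^*}\le C\sqrt\tau+\Pi_a^0+\sum_tV_a^t$. The check recovers at most one bit, and it does so before being ready with probability at most $C(\Pi_a^{t^*})^{1/2}$. By \eqref{eq:budget} and Cauchy--Schwarz, there are at most $C(\tau^{1/4}+\delta^{1/2})n$ irregular recoveries on average. We fix $\tau$, and take $\delta$ small, so that this is at most $\varepsilon n/2$.

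Order the bits by the first time at which they are adjacent to a ready check, with those never reached at the end. Let $k_t$ be the number of bits reached by time $t$. Every check that is ready at time $t$ is contained in $[1,k_t]$.

Identify each bit $v$ with its position. Let $\ell_v=\max\{k_t-v:\ v\in Q_t,\ t<T\}$, or $\ell_v=0$ if $v$ is never in the front. If $v\in Q_t$ and $v<k\le k_t$, then $v$ is in the front at the time when bit $k$ is reached. Counting the pairs $(v,k)$ and using Proposition~\ref{prop:front}, we get
\[
\sum_v\ell_v\le n\max_{t<T}|Q_t|\le C\delta n^2 .
\]
So at most $\varepsilon n/2$ bits have $\ell_v\ge2C\delta n/\varepsilon$. This proves part 1.

For a set of $I$ iterations, the mean number of regular recoveries is at most
\[
\sum_t\sum_{v\in Q_t}d_v^t\le\Big(\sum_t|Q_t|\Big)^{1/2}\Big(\sum_{t,v}(d_v^t)^2\Big)^{1/2}\le C\delta n\sqrt I ,
\]
by Proposition~\ref{prop:front} and Lemma~\ref{lem:l2}. This proves part 2. \hfill$\blacksquare$

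\section{Applications}\label{sec:app}

\subsection{Decoding from Left to Right}

Assume (C1)--(C3), and order the columns as in Theorem~\ref{thm:main}. Consider any BMS channel of entropy $h$ on which $H(X|Y)=o(n)$. The last $n-k$ outputs carry at most $(1-h)(n-k)$ bits, so $I(X_{\le k};Y_{\le k})\ge(1-h)k-o(n)$. Since $H(X_{\le k})\le k-\rho(k)$,
\[
\max_kH(X_{\le k}\mid Y_{\le k})=o(n).
\]
Each prefix is thus determined by its own outputs, up to $o(n)$ bits. The same ordering works for all these channels.

\subsection{Chain Length and Gap to Capacity}

In the setting of Theorem~\ref{thm:wave}, cut the ordered columns into $L$ intervals $B_j$. Let $m_j$ be the number of rows that end in $B_j$. A non-exceptional bit is recovered by a row ending in its own interval, unless it is among the last $C\delta n$ bits of that interval. Distinct bits use distinct rows, so $\sum_j(h|B_j|-m_j)^+\le(\varepsilon+\delta+CL\delta)n$. With $m\le(h+\delta)n$ we get
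\[
\sum_j\big|m_j-h|B_j|\big|\le(2\varepsilon+3\delta+2CL\delta)\,n .
\]
Up to any fixed accuracy, such a code is therefore a balanced chain with order $1/\delta$ positions. This is the chain length that the rate loss of the usual termination calls for.

\subsection{Uncoupled Ensembles}

Theorem~\ref{thm:main} applies to long typical codes from the universal uncoupled ensembles discussed in \cite{KU}. They are one-sided chains, although no spatial structure enters their definition.

The theorem also rules out other ensembles. Take the configuration model with regular checks, variable degrees at least $2$ and $m=hn+o(n)$, with the length large compared with the degrees. A triangular form would provide $\alpha n$ columns that meet only $(\alpha+o(1))m$ rows, for each fixed $\alpha$. A union bound over the rows and columns shows that this has probability at most
\[
\binom m{\alpha m}\binom n{\alpha n}\alpha^{2\alpha n}e^{o(n)}\le\big(e^{1+h}\alpha^{1-h}\big)^{\alpha n}e^{o(n)},
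\]
which tends to $0$ for small $\alpha$. If such a sequence achieves the capacity of the BEC under BP, it therefore achieves the capacity of no other BMS channel, even under MAP decoding. No stability condition is needed, in contrast with \cite{LU}.

In particular, the right-regular sequences of \cite{Sho} satisfy (C1) and (C2) but have no triangular form. Dense random matrices satisfy (C1) and (C3) and have none either. So neither decoding hypothesis can be dropped from Theorem~\ref{thm:main}.

\end{document}
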